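# The Cost of a Missing Pure Alternative in Finite Mixtures of Multinomial Logit Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixtures of $K$ multinomial logits with unrestricted market-level weights can be estimated from aggregate shares when each consumer type has two *pure alternatives*, which no other type considers (Li, 2025). We determine what is lost when a type has fewer and one must rely on a large number of shared alternatives. We assume known $K$, bounded primitives, separated price coefficients, and independent cost shifters that enter prices additively. Unobserved quality is common to all types and is only mean independent of the shifters. All but boundedly many alternatives are shared, and the numbers of alternatives and of consumers per alternative grow at least as a power of the number of markets $T$. The minimax error for the two smallest and the two largest price coefficients is then

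$$\exp\{-\Theta((\log T)^{(K-1)/(2K-3)})\},$$

which is slower than every power of $T$ when $K\ge3$. For every other coefficient we construct observationally equivalent models, at special parameter values, for arbitrarily many alternatives. Uniformly consistent estimation of all price coefficients is thus possible exactly when $K\le4$. The lower bounds hold even if one type lacks just one pure alternative, and the consideration sets and all other price coefficients are known.

Keywords: discrete choice, finite mixtures, minimax lower bounds.

## 1 Introduction

This paper concerns Finite Mixtures of Multinomial Logit Models (FMML) in the form introduced by Li (2025). Each of $K$ consumer types has its own price coefficient and its own consideration set. Only market shares are observed, products have unobserved quality, and the proportions of the types may vary across markets in any way. Li assumes that every type has two pure alternatives. The log share ratio of such a *pure pair* is free of the mixing weights, so a linear instrumental variable regression recovers the type's price coefficient.

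Pure pairs are a demanding requirement, and they are a small part of the data. In Li's simulations with overlapping nests, at most ten of up to 150 alternatives are pure, and all types consider the rest. Each market has only $K-1$ unknown weights, and Li's asymptotic theory lets the number of alternatives grow. One might therefore expect the shared alternatives eventually to replace the pure pairs.

We make two contributions, which together show how far this expectation is correct. Both concern a model with known $K$, bounded primitives, separated price coefficients, and boundedly many alternatives that are not shared. Cost shifters are independent across alternatives and enter prices additively. Unobserved quality is common to the types and mean independent of the shifters.

First, we show that the answer depends on the rank of the coefficient. The two smallest and the two largest price coefficients can be estimated uniformly consistently with no pure alternatives. No other coefficient can. For example, five types with coefficients $(1,2,3,5,6)$ and five types with coefficients $(1,2,4,5,6)$ can generate the same distribution of shares and prices, however many alternatives there are.

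Second, we find the minimax rate for the estimable coefficients, up to constants in the exponent. Suppose that the numbers of alternatives and of consumers per alternative are at least a power of $T$. The logarithm of the minimax error is then of order $-\log T$ for two types, $-(\log T)^{2/3}$ for three, and $-(\log T)^{3/5}$ for four. A pooled least squares estimator attains this order. With three or more types, removing a single pure alternative can therefore replace the rate $T^{-1/2}$ by a rate slower than every power of $T$.

The analysis rests on the pooled regression of log shares on own cost shifters. Its limit is the expected logarithm of a random exponential sum, and the exponents are the price coefficients. We determine how accurately such a function on an interval determines its exponents. The main difficulty is the lower bound, because the mixing weights must stay bounded away from zero. We obtain it from a separation argument and the location of the complex zeros of exponential sums.

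The closest work is Li (2025), whose condition extends the anchor-word assumption of topic models (Arora et al., 2012) and who gives no lower bounds. Fox et al. (2012) identify a fixed distribution of logit coefficients from choice probabilities. Li, Zhang and Bing (2026) give identification results and rates for logistic mixtures with a fixed mixing distribution. Berry et al. (2004) and Lu et al. (2023) study aggregate demand with many products, without freely varying type proportions. Henry et al. (2014) use observed shifters of the mixing weights for partial identification. Chesher et al. (2026) characterize identified sets in short panels with unrestricted incidental parameters, which is the role that the weights play here. To our knowledge, neither the threshold of four types nor the rate has appeared before.

Several of our devices are borrowed. Deriving minimax rates from a modulus of continuity follows Donoho and Liu (1991). Kitamura and Laage (2018) read mixture components from the tails of a transform. Exchanging polynomial factors is the classical way to construct homometric sets (Rosenblatt and Seymour, 1982). Isolating one exponential with an entire function goes back at least to Fattorini and Russell (1971). Lemma C.3 is an estimate of the kind studied by Benedicks (1980).

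Section 2 gives the setting, Section 3 treats identification, and Section 4 treats estimation. Section 5 considers generic coefficients, and Section 6 concludes. All proofs are in the appendix.

## 2 Setting

### 2.1 General notation

We write $[n]=\{1,\dots,n\}$, $\mathbb N=\{0,1,\dots\}$, and $|m|=\sum_l m_l$ for a multi-index $m$. The supremum norm on an interval $I$ is $\|\cdot\|_I$, and $\mathrm i$ is the imaginary unit. Positive constants $c$ and $C$ may change from line to line and never depend on the sample sizes. Throughout, $K\ge2$ is known and

$$\rho:=\frac{K-1}{2K-3}.$$

### 2.2 Model

Type $k\in[K]$ chooses from a set $J_k\subseteq[J]$ and has proportion $\pi_{kt}$ in market $t\in[T]$. The choice probabilities are

$$s_{jt}=\sum_{k\in[K]}\pi_{kt}\frac{\mathbb 1\{j\in J_k\}e^{\delta_{kjt}}}{\sum_{i\in J_k}e^{\delta_{kit}}},\qquad \delta_{kjt}=u_{kj}-\alpha_kp_{jt}+\xi_{jt}. \tag{1}$$

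Here $u_{kj}$ is a fixed effect, $p_{jt}$ is the price, and $\xi_{jt}$ is unobserved quality. The latent vector $\pi_t$ may depend arbitrarily on the other market variables. This is the model of Li (2025) with no exogenous covariates and with every loading on $\xi_{jt}$ equal to one. Our lower bounds therefore also apply to the larger model.

The researcher observes prices $p_t$, instruments $z_t\in\mathbb R^J$, and empirical shares $\hat s_t$. Given the market variables, $N\hat s_t$ is Multinomial$(N,s_t)$.

An alternative is *pure* for type $k$ if it belongs to $J_k$ and to no other consideration set. It is *shared* if it belongs to all of them. We label the types so that $\alpha_1<\dots<\alpha_K$. Type $k$ is *extreme* if $k\in\{1,2,K-1,K\}$ and *interior* otherwise.

### 2.3 Examples

**Example 1 (A Pure Pair)** If $j$ and $j'$ are pure for type $k$, then

$$\log s_{jt}-\log s_{j't}=u_{kj}-u_{kj'}-\alpha_k(p_{jt}-p_{j't})+\xi_{jt}-\xi_{j't}.$$

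Given the pair, exact shares, and a valid and relevant instrument, $\alpha_k$ is estimable at rate $T^{-1/2}$.

**Example 2 (A Deficient Design)** Let $J\ge2K$, and let $p_t=z_t$ be uniform on $[0,1]^J$. Give every type other than $k$ exactly two pure alternatives, give type $k$ either one or none, and let all remaining alternatives be shared. We call such a model a *$k$-deficient design*. Its consideration sets come from Li's overlapping simulation design by deleting one or both pure alternatives of one type. Every result below on these designs holds for each of the two choices.

## 3 Identification

### 3.1 Identification assumptions

Fix a known constant $B\ge1$, and let

$$\mathcal A:=\{\alpha\in[-B,B]^K:\alpha_{k+1}-\alpha_k\ge1/B\text{ for all }k<K\}.$$

**Assumption 1.** *(Bounds) We have $\alpha\in\mathcal A$ and $|u_{kj}|\le B$. Almost surely, $|\xi_{jt}|\le B$ and $\pi_{kt}\ge1/B$.*

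**Assumption 2.** *(Shared Alternatives) At most $B$ alternatives are not shared.*

**Assumption 3.** *(Instruments) (a) Markets are i.i.d. and $\mathbb E(\xi_t\mid z_t)=0$. (b) The $z_{jt}$ are i.i.d. across $j$, take values in $[0,1]$, and have density at least $1/B$ there. (c) Prices satisfy $p_t=z_t+\nu_t$, where $\nu_t$ is independent of $z_t$ and $|\nu_{jt}|\le B$.*

Prices may be endogenous, since $\nu_t$ may depend on $\xi_t$. No pure alternatives are required. Let $\mathcal M_J$ be the class of models (1) that satisfy Assumptions 1–3.

### 3.2 Identification of the price coefficients

For a compactly supported probability measure $G$ on $\mathbb R^K$, define

$$F_{\alpha,G}(q):=\int\log\Big(\sum_{k\in[K]}e^{V_k-\alpha_kq}\Big)\,dG(V). \tag{2}$$

Appendix D shows that the pooled regression of $\log(Js_{jt})$ on $z_{jt}$ is approximately of this form when $J$ is large. Conversely, Appendix A turns two nearby functions of this form, whose coefficient vectors differ in one coordinate, into two models with nearby distributions.

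For integer coefficients, the sum in (2) is a polynomial in $x=e^{-q}$. The expected logarithm does not record which factors of these polynomials occur in the same market. Consider the identity

$$\begin{aligned}&(6x+x^2+3x^3+5x^5+3x^6)(3x+8x^2+3x^3+7x^5+6x^6)\\&\quad=(3x+5x^2+3x^4+x^5+6x^6)(6x+7x^2+3x^4+8x^5+3x^6).\end{aligned}$$

Each side describes two equally likely market states. The coefficients are $(1,2,3,5,6)$ on the left and $(1,2,4,5,6)$ on the right. The next theorem extends the example to every interior type.

**Theorem 1.** *(Interior Types) Let $K\ge5$ and $3\le k\le K-2$, and let $B$ exceed a constant depending only on $K$. For every $J\ge2K$, the class $\mathcal M_J$ contains two $k$-deficient designs with the same consideration sets and the same distribution of $(s_t,p_t,z_t)$, whose price coefficients satisfy*

$$\tilde\alpha_k=\alpha_k+1,\qquad\tilde\alpha_l=\alpha_l\quad(l\ne k).$$

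See Appendix A for the proof. For the extreme types, the function (2) does determine the coefficient. The next theorem measures how stably it does so.

**Theorem 2.** *(Modulus of Continuity)*

*(a) Let $\alpha,\tilde\alpha\in\mathcal A$, let $G$ and $\tilde G$ be supported on $[-A,A]^K$, and let $L\ge0$. If $\|F_{\alpha,G}-F_{\tilde\alpha,\tilde G}\|_{[0,1]}\le e^{-L}$, then every extreme type $k$ satisfies*

$$|\alpha_k-\tilde\alpha_k|\le Ce^{-cL^\rho},$$

*where $c$ and $C$ depend only on $K$, $A$ and $B$.*

*(b) Let $\alpha^\circ\in\mathbb R^K$ be strictly increasing. There are constants $C$ and $L_0$ depending on $\alpha^\circ$, and $A_0$ depending only on $K$, such that the following holds. For each $L\ge L_0$ there is an $\alpha$ with $\|\alpha-\alpha^\circ\|_\infty\le CL^{-1/(2K-3)}$ such that, whenever*

$$\|\tilde\alpha-\alpha\|_\infty\le e^{-CL^\rho},$$

*some finitely supported probability measures $G,\tilde G$ on $[-A_0,A_0]^K$ satisfy $\|F_{\alpha,G}-F_{\tilde\alpha,\tilde G}\|_{[-1,1]}\le e^{-L}$.*

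See Appendices B and C for the proof.

**Remark 3.1.** *The exponent $\rho$ comes from a count. For large $q$, the function (2) is a linear term plus a series of exponentials. Their exponents are sums of the $K-1$ differences $\alpha_l-\alpha_1$, and about $\Gamma^{K-1}$ of these sums lie below $\Gamma$. Filtering them out leaves a bias $\exp(-c\Gamma^{K-1})$ and multiplies errors by $\exp(C\Gamma^{2K-3})$. Part (b) shows that no method improves on this tradeoff.*

## 4 Estimation

### 4.1 Algorithm

**Algorithm 1** Pooled least squares

1. Set $\hat y_{jt}=\log\max\{J\hat s_{jt},e^{-8B^2}\}$.
2. Return a measurable minimizer $(\hat\alpha,\hat G)$ of
$$\sum_{t\in[T]}\sum_{j\in[J]}\big(\hat y_{jt}-F_{\alpha,G}(z_{jt})\big)^2$$
over $\alpha\in\mathcal A$ and probability measures $G$ on $[-7B^2,7B^2]^K$.

Under weak convergence of $G$, the parameter set is compact and the criterion is continuous, so such a minimizer exists. The algorithm uses no knowledge of the consideration sets.

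### 4.2 Statistical properties

**Theorem 3.** *(Upper Bound) Suppose that Assumptions 1–3 hold, $J\ge2B$, and $n:=\min\{T,J,N/J\}\ge2$. For every extreme type $k$,*

$$\mathbb E|\hat\alpha_k-\alpha_k|\le C\exp\{-c(\log n)^\rho\},$$

*where $c$ and $C$ depend only on $K$ and $B$.*

**Theorem 4.** *(Lower Bound) Let $\alpha^\circ$ be strictly increasing, let $\mathcal N$ be a neighborhood of $\alpha^\circ$, and let $B$ exceed a constant depending only on $\alpha^\circ$. There is a constant $C$ such that the following holds for all $k\in[K]$, $J\ge2K$ and $T\ge2$. The class $\mathcal M_J$ contains two $k$-deficient designs with coefficient vectors in $\mathcal N$, the same consideration sets, and the same $\alpha_l$ for $l\ne k$. Every estimator $\check\alpha_k$ satisfies*

$$\mathbb E|\check\alpha_k-\alpha_k|\ge\exp\{-C(\log T)^\rho\}$$

*in at least one of the two, even if it observes the exact shares.*

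Let $\mathcal R_k:=\inf_{\check\alpha_k}\sup_{\mathcal M_J}\mathbb E|\check\alpha_k-\alpha_k|$ be the minimax error.

**Corollary 4.1.** *(Minimax Error) Let $B$ exceed a constant depending only on $K$. Let $T\to\infty$ with $J\ge T^\beta$ and $N/J\ge T^\beta$ for some fixed $\beta>0$. Then*

$$\log(1/\mathcal R_k)\asymp(\log T)^{\frac{K-1}{2K-3}}\quad\text{for extreme }k,\qquad\mathcal R_k\ge\tfrac12\quad\text{for interior }k.$$

*In particular, $\alpha$ has a uniformly consistent estimator if and only if $K\le4$.*

See Appendix D for the proofs.

**Remark 4.1.** *In the designs of Theorems 1 and 4, $(p_t,\xi_t)$ is bounded and continuously distributed, and $\pi_t$ is a function of $(p_t,\xi_t)$. Unobserved quality is mean independent of $z_t$, which is the exogeneity condition that Li (2025) uses for the price coefficients. It is correlated across alternatives, and its higher moments depend on $z_t$. We claim no lower bound under full independence, either across alternatives or from the instruments.*

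**Remark 4.2.** *Li locates pure pairs by assuming that no other pair has a conditional mean log share ratio that is linear in the price difference. Our designs satisfy this assumption when type $k$ has no pure alternative. When it has one, the assumption fails for pairs consisting of that alternative and another pure alternative. In both cases the lower bounds hold with the consideration sets revealed.*

## 5 Extension

The exact equivalence in Theorem 1 requires arithmetic relations among the coefficients. Call $\alpha$ *nonresonant* if none of the differences $\alpha_l-\alpha_1$, $l\ge2$, is a sum of two or more such differences, with repetitions allowed. This excludes finitely many hyperplanes from $\mathcal A$.

**Theorem 5.** *(Nonresonant Coefficients) Fix a nonresonant $\alpha\in\mathcal A$. Along any sequence of models that satisfy Assumptions 1–3 with this $\alpha$ and have $\min\{T,J,N/J\}\to\infty$, Algorithm 1 satisfies $\hat\alpha\to_p\alpha$.*

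See Appendix D for the proof. Interior coefficients can thus be estimated consistently at almost every $\alpha$, though not uniformly. In contrast, the lower bound of Theorem 4 applies to every type and in every neighborhood, including neighborhoods that contain no resonant vector.

## 6 Conclusion

Under mean independence and our other assumptions, many shared alternatives can replace pure pairs uniformly for at most four types. With three or more types, they cannot deliver any polynomial rate. The second pure alternative in Li's condition therefore remains valuable however many products are observed. We have not determined the best constants in the exponent, or the minimax rate when $J$ grows more slowly than every power of $T$.

## References

S. Arora, R. Ge, and A. Moitra. Learning topic models–going beyond SVD. In *IEEE 53rd Annual Symposium on Foundations of Computer Science*, pages 1–10, 2012.

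M. Benedicks. Positive harmonic functions vanishing on the boundary of certain domains in $\mathbb R^n$. *Arkiv för Matematik*, 18:53–72, 1980.

S. Berry, O. Linton, and A. Pakes. Limit theorems for estimating the parameters of differentiated product demand systems. *Review of Economic Studies*, 71(3):613–654, 2004.

A. Chesher, A. M. Rosen, and Y. Zhang. The projection solution to the incidental parameter problem. arXiv:2607.10043, 2026.

D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19(2):633–667, 1991.

H. O. Fattorini and D. L. Russell. Exact controllability theorems for linear parabolic equations in one space dimension. *Archive for Rational Mechanics and Analysis*, 43:272–292, 1971.

J. T. Fox, K. Kim, S. P. Ryan, and P. Bajari. The random coefficients logit model is identified. *Journal of Econometrics*, 166(2):204–212, 2012.

M. Henry, Y. Kitamura, and B. Salanié. Partial identification of finite mixtures in econometric models. *Quantitative Economics*, 5(1):123–144, 2014.

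Y. Kitamura and L. Laage. Nonparametric analysis of finite mixtures. Working paper, 2018.

D. Li. Identification and estimation of finite mixtures of multinomial logit models. Working paper, Cornell University, 2025.

M. Li, P. Zhang, and X. Bing. Nonparametric maximum likelihood estimation for mixtures of logistic regressions. arXiv:2611.14445, 2026.

Z. Lu, X. Shi, and J. Tao. Semi-nonparametric estimation of random coefficients logit model for aggregate demand. *Journal of Econometrics*, 235(2):2245–2265, 2023.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

J. Rosenblatt and P. D. Seymour. The structure of homometric sets. *SIAM Journal on Algebraic and Discrete Methods*, 3(3):343–350, 1982.

## A Observational equivalence

### A.1 From regression functions to markets

**Lemma A.1.** *Let $\alpha$ and $\tilde\alpha$ be strictly increasing and agree outside coordinate $k$. Let $G$ and $\tilde G$ be finitely supported on $[-A,A]^K$, with*

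$$\|F_{\alpha,G}-F_{\tilde\alpha,\tilde G}\|_{[-1,1]}\le\varepsilon,\qquad0\le\varepsilon\le1.$$

*For every $J\ge2K$ there are two $k$-deficient designs with the same consideration sets and with coefficients $\alpha$ and $\tilde\alpha$, whose laws of $(s_t,p_t,z_t)$ are within $\varepsilon$ in total variation. They belong to $\mathcal M_J$ once $B$ exceeds a constant determined by $K$, $A$, an upper bound on the absolute coefficients, and a lower bound on their gaps.*

*Proof.* We drop the subscript $t$ and fix consideration sets as in Example 2. If type $k$ has a pure alternative $j^*$, put $q_j=p_j-p_{j^*}$. Otherwise put $q_j=p_j$. In either case $|q_j|\le1$.

Draw $V\sim G$ and $\chi$ uniform on $[-1,1]^J$, independently of each other and of $p$. Set $u_{lj}=-\mathbb EV_l$ if $j$ is pure for $l$, and $u_{lj}=0$ otherwise. Define

$$a_j=\log\sum_{l:\,j\in J_l}e^{V_l+u_{lj}-\alpha_lq_j},\qquad\bar a_j=\mathbb E(a_j\mid p),\qquad\xi_j=\chi_j+\bar a_j-a_j,$$

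and choose the weights

$$\pi_l\propto\sum_{j\in J_l}e^{V_l+u_{lj}-\alpha_lq_j+\xi_j}. \tag{3}$$

Then $\mathbb E(\xi\mid p)=0$. The exponent in (3) differs from $\delta_{lj}$ by a term that does not depend on $j$. Hence (1) gives

$$s_j\propto e^{a_j+\xi_j}=e^{\chi_j+\bar a_j}.$$

Here $\bar a_j=F_{\alpha,G}(q_j)$ if $j$ is shared, and $\bar a_j=-\alpha_lq_j$ if $j$ is pure for $l$.

Repeat the construction with $(\tilde\alpha,\tilde G)$ and the same $(p,\chi)$, and call the resulting conditional means $\bar a_j'$. On pure alternatives $\bar a_j'=\bar a_j$, because $\tilde\alpha_l=\alpha_l$ for $l\ne k$ and $q_{j^*}=0$. On shared alternatives $|\bar a_j-\bar a_j'|\le\varepsilon$. If $\varepsilon=0$, the two share vectors coincide.

If $\varepsilon>0$, draw an independent Bernoulli$(\varepsilon)$ variable $I$. In the second model, add $(\bar a_j-\bar a_j')(1-I/\varepsilon)$ to the quality of $j$ before defining the weights by (3). This term has conditional mean zero and absolute value at most one. The two share vectors now coincide when $I=0$, which gives the total variation bound.

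It remains to make $\pi$ a function of $(p,\xi)$. Adding a common term to all the $\xi_j$ changes neither $\pi$ nor $s$. Number the support points of $G$ as $1,\dots,h$. When $V$ is the $i$th point, draw $\vartheta$ uniformly from $\{x:(i-1)/h<|x|\le i/h\}$, independently of the remaining variables. Replace $\xi_j$ by $\xi_j-\xi_1+\vartheta$. The new vector has conditional mean zero and a conditional density, and its first coordinate reveals $V$. Do the same in the second model.

The fixed effects, the qualities and the exponents in (3) are bounded independently of $J$. Also $|J_l|\ge J-2K+2\ge J/K$, so the weights are bounded below independently of $J$. ∎

Since $F_{\alpha,G}$ is strictly convex, the formulas for $\bar a_j$ also verify Remark 4.2.

Under the coupling in the proof, samples of $T$ markets coincide with probability at least $1-T\varepsilon$. By the triangle inequality, every estimator of the $k$th coefficient has, in one of the two designs, expected absolute error at least

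$$\tfrac12|\alpha_k-\tilde\alpha_k|(1-T\varepsilon). \tag{4}$$

### A.2 Interior types: Proof of Theorem 1

Let $R_1$ and $R_2$ be polynomials of degree $K-1$ whose coefficients all equal $3$, except those of $x^{k-2},x^{k-1},x^k$. These are $(-1,2,-1)$ in $R_1$ and $(2,-1,2)$ in $R_2$. Since $3\le k\le K-2$, the constant and leading coefficients equal $3$. Multiplication gives the following coefficients.

| Polynomial | $x^{k-2}$ | $x^{k-1}$ | $x^k$ | $x^{k+1}$ |
|---|---|---|---|---|
| $P_1=(2+x)R_1$ | 1 | 3 | 0 | 5 |
| $P_2=(1+2x)R_2$ | 8 | 3 | 0 | 7 |
| $\tilde P_1=(1+2x)R_1$ | 5 | 0 | 3 | 1 |
| $\tilde P_2=(2+x)R_2$ | 7 | 0 | 3 | 8 |

Every other coefficient of degree $0,\dots,K$ is $3$, $6$ or $9$. Clearly $P_1P_2=\tilde P_1\tilde P_2$.

Let $\alpha$ list $[K+1]\setminus\{k+1\}$ and let $\tilde\alpha$ list $[K+1]\setminus\{k\}$, both in increasing order. They differ only in that $\alpha_k=k$ and $\tilde\alpha_k=k+1$. With $x=e^{-q}$, we have $xP_i(x)=\sum_le^{V_l^i-\alpha_lq}$ for some $V^i\in[0,\log9]^K$. Let $G$ put mass $1/2$ on each of $V^1$ and $V^2$, and define $\tilde G$ in the same way from the $x\tilde P_i$. For every real $q$,

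$$F_{\alpha,G}(q)=\tfrac12\log(x^2P_1P_2)=\tfrac12\log(x^2\tilde P_1\tilde P_2)=F_{\tilde\alpha,\tilde G}(q).$$

Apply Lemma A.1 with $\varepsilon=0$. ∎

## B Stability of the extreme coefficients

We use the two-constants theorem (Ransford, 1995, Section 4.3) in the following form. Let $I$ be a segment in a bounded domain $\Omega\subset\mathbb C$. If a subharmonic function is at most $1$ on $\Omega$ and at most $0$ on $I$, then it is at most $1-\theta(\zeta)$ at $\zeta$. Here $\theta(\zeta)$ is the harmonic measure of $I$ in $\Omega\setminus I$, which is bounded away from zero on compact subsets of $\Omega$. In particular, an analytic function bounded by $C$ on $\Omega$ and by $\varepsilon\le C$ on $I$ is bounded at $\zeta$ by $\varepsilon^{\theta(\zeta)}C^{1-\theta(\zeta)}$.

### B.1 The constant term of a Dirichlet series

**Lemma B.1.** *Let $r\ge1$ and $g(q)=b_0+\sum_{i\ge1}b_ie^{-\gamma_iq}$. Suppose that $\sum_{i\ge1}|b_i|\le C_0$ and that the $\gamma_i$ are nondecreasing with $\gamma_i\ge i^{1/r}/C_0$. If $|g|\le C_0e^{-L}$ on the disc $|q-1|\le1$, where $L\ge0$, then*

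$$|b_0|\le C\exp\{-cL^{r/(2r-1)}\},$$

*with constants depending only on $r$ and $C_0$.*

*Proof.* For an integer $M\ge1$, put $\Gamma=M^{1/r}/C_0$. Then $\gamma_i\ge\Gamma(i/M)^{1/r}$, and $\prod_{i\le M}(M/i)^{1/r}\le e^M$. Define the entire function

$$\varphi(\gamma)=\prod_{i\le M}\Big(1-\frac\gamma{\gamma_i}\Big)\cdot\Big(\frac{\sin(e\sqrt{\gamma/\Gamma})}{e\sqrt{\gamma/\Gamma}}\Big)^{2M}=\sum_{n\ge0}\varphi_n\gamma^n.$$

It satisfies $\varphi(0)=1$ and $\varphi(\gamma_i)=0$ for $i\le M$. For $\gamma\ge\gamma_M$,

$$|\varphi(\gamma)|\le(e\gamma/\Gamma)^M(e^2\gamma/\Gamma)^{-M}=e^{-M}.$$

For $x\ge0$ we have $1+x\le e^{\sqrt x}$ and $\sinh x\le xe^x$. Bounding the series of each factor by its absolute series therefore gives, for $t\ge0$,

$$\sum_n|\varphi_n|t^n\le\exp\{M+7M\sqrt{t/\Gamma}\}\le\exp\{M+25M^2/\Gamma+t/2\}. \tag{5}$$

Integrating against $e^{-t}dt$ yields $\sum_n|\varphi_n|n!\le\exp\{CM^{(2r-1)/r}\}$.

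By (5), we may interchange sums to obtain

$$\sum_n(-1)^n\varphi_ng^{(n)}(1)=b_0+\sum_{i>M}b_i\varphi(\gamma_i)e^{-\gamma_i}.$$

Cauchy's estimate gives $|g^{(n)}(1)|\le n!\,C_0e^{-L}$. Thus

$$|b_0|\le C_0\exp\{-L+CM^{(2r-1)/r}\}+C_0e^{-M}.$$

Take $M=\lfloor cL^{r/(2r-1)}\rfloor$ with $c$ small. If this is zero, then $L$ is bounded and $|b_0|\le2C_0$ suffices. ∎

### B.2 Proof of Theorem 2(a)

Put $r=K-1$ and $d_l=\alpha_l-\alpha_1$ for $2\le l\le K$. Choose $q_0\ge1$ with $Ke^{2A}e^{-q_0/B}\le1/2$. For $\operatorname{Re}q\ge q_0$, expanding $\log(1+\sum_{l\ge2}e^{V_l-V_1-d_lq})$ gives

$$F_{\alpha,G}(q)=-\alpha_1q+\mathbb EV_1+\sum_{m\in\mathbb N^r\setminus\{0\}}b_me^{-(m\cdot d)q},\qquad\sum_m|b_m|e^{-(m\cdot d)q_0}\le\log2. \tag{6}$$

The unit multi-index that corresponds to $d_l$ has coefficient $\mathbb Ee^{V_l-V_1}\ge e^{-2A}$.

On the strip $|\operatorname{Im}q|<1/(2B)$, every term of the sum in (2) has argument in $[-1/2,1/2]$. Thus $F_{\alpha,G}$ is analytic on the union of this strip and the half-plane $\operatorname{Re}q>q_0$. It is bounded on bounded subsets, uniformly in $(\alpha,G)$.

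Let $H=F_{\alpha,G}-F_{\tilde\alpha,\tilde G}$ and $q_1=q_0+1$. The two-constants theorem and Cauchy's estimates give

$$|H'(q_1+q)|+|H''(q_1+q)|+|H'''(q_1+q)|\le Ce^{-cL}\qquad\text{for }|q-1|\le1. \tag{7}$$

List all the exponents $m\cdot d$ and $m\cdot\tilde d$ in nondecreasing order, with multiplicity. Each is at least $|m|/B$, so at most $2(2Bx)^r$ of them are at most $x$. Hence the $i$th is at least $ci^{1/r}$.

Apply Lemma B.1 to $g(q)=H'(q_1+q)$. Its coefficients are absolutely summable by (6), with a uniform bound, and its constant term is $\tilde\alpha_1-\alpha_1$. Since $r/(2r-1)=\rho$, this proves the claim for $k=1$.

For $k=2$, assume without loss of generality that $d_2\le\tilde d_2$, and take

$$g(q)=e^{d_2q}\big(H'''+\tilde d_2H''\big)(q_1+q).$$

A term $e^{-\gamma q}$ of $H$ becomes $\gamma^2(\tilde d_2-\gamma)e^{-\gamma q_1}e^{-(\gamma-d_2)q}$. The first term of the series for $F_{\tilde\alpha,\tilde G}$ disappears. The first term of the series for $F_{\alpha,G}$ becomes the constant

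$$d_2^2(\tilde d_2-d_2)e^{-d_2q_1}\,\mathbb Ee^{V_2-V_1}\ge c(\tilde d_2-d_2).$$

Every other exponent satisfies $\gamma\ge d_2+1/B$, and hence $\gamma-d_2\ge\gamma/(1+2B^2)$. By (7) and Lemma B.1, $\tilde d_2-d_2\le Ce^{-cL^\rho}$. Together with the case $k=1$, this proves the claim for $k=2$.

Finally, $F_{\alpha,G}(1-q)$ has the form (2), with coefficients $(-\alpha_K,\dots,-\alpha_1)$ and a measure supported on $[-A-B,A+B]^K$. This gives the cases $k=K$ and $k=K-1$. ∎

## C Sharpness of the modulus

For $K=2$ we have $\rho=1$. Part (b) of Theorem 2 then follows by taking $\alpha=\alpha^\circ$ and $G=\tilde G$ a point mass at zero, since $\|F_{\alpha,G}-F_{\tilde\alpha,G}\|_{[-1,1]}\le\|\alpha-\tilde\alpha\|_\infty$. In the rest of this appendix $K\ge3$, $L$ is large, and constants depend only on $\alpha^\circ$.

### C.1 Choice of the coefficients

Let $\Gamma$ be the power of two with $\Gamma\le L^{1/(2K-3)}<2\Gamma$, and let $\Delta=\alpha_2^\circ-\alpha_1^\circ$. Set $\alpha_1=\alpha_1^\circ$, $\alpha_2=\alpha_2^\circ$, and

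$$\alpha_l=\alpha_1+\Delta\,o_l\,\Gamma^{2-l}\qquad(3\le l\le K),$$

where the odd integers $o_l$ are chosen so that $|\alpha_l-\alpha_l^\circ|\le\Delta/\Gamma$. For large $L$, the vector $\alpha$ is strictly increasing. Write $d_l=\alpha_l-\alpha_1$ for $l\in[K]$, and put

$$a=d_K,\qquad R=\Gamma^{K-2}/\Delta,\qquad D=\lceil(K\Gamma+1)a/\Delta\rceil,\qquad\gamma_0=K\Gamma a,\qquad M=L^\rho.$$

The numbers $E_l=Rd_l$ are integers: $E_1=0$, $E_2=\Gamma^{K-2}$, and $E_l=o_l\Gamma^{K-l}$ for $l\ge3$. Since $M\asymp\Gamma^{K-1}$ and $K\ge3$,

$$\gamma_0\le CD,\qquad DR\le CM,\qquad L/R\le CM,\qquad D\log L\le CM. \tag{8}$$

**Lemma C.1.** *For every integer $0\le i\le E_K$, there is an $m\in\mathbb N^K$ with $|m|=D$ and $m\cdot d=\gamma_0+i/R$.*

*Proof.* The $\Gamma^{K-2}$ sums $\sum_{l\ge3}m_lE_l$ with $0\le m_l<\Gamma$ are distinct modulo $E_2$. Indeed, suppose two are congruent, and let $l$ be the largest index at which their digits differ. Reduction modulo $\Gamma^{K-l+1}$ shows that $\Gamma$ divides $(m_l-m_l')o_l$, which is impossible.

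Thus one of these sums is congruent to $y=K\Gamma E_K+i$. It is at most $y$, so $y=\sum_{l\ge2}m_lE_l$ for some $m_2\in\mathbb N$. Moreover $\sum_{l\ge2}m_l\le y/E_2\le D$. Choose $m_1$ so that $|m|=D$, and divide by $R$. ∎

### C.2 Zeros of exponential sums and a decay estimate

There is an absolute constant $c_0\in(0,1]$ such that $|1+e^{-w}|\ge c_0\max\{1,|e^{-w}|\}$ whenever $w$ is at distance at least one from the odd multiples of $\pi\mathrm i$. Put $\kappa=c_0/(2K)$, and define

$$Q=[1,1+\kappa]\times[\kappa/2,\kappa]^{K-2}\times[1,1+\kappa],\qquad P_v(q)=\sum_{l\in[K]}v_le^{-d_lq}.$$

The box $Q$ depends only on $K$. Let $v^\circ$ be its center, let $Z_v$ be the set of complex zeros of $P_v$, and let $\Lambda(q)=\max\{1,|e^{-aq}|\}=\max_l|e^{-d_lq}|$.

**Lemma C.2.** *For $v\in Q$, the function $P_v$ has exactly one zero in each disc $|aq-(2n+1)\pi\mathrm i|<1$, $n\in\mathbb Z$, and no other zeros. Moreover,*

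$$|P_v(q)|\ge c\,\Lambda(q)\min\{1,\operatorname{dist}(q,Z_v)\}.$$

*Proof.* We have $|P_v(q)-1-e^{-aq}|\le c_0\Lambda(q)/2$. Hence $|P_v|\ge c_0\Lambda/2$ outside the discs, and Rouché's theorem gives one simple zero $q_n$ in each disc. Inside a disc, $\Lambda\le e$, and the bound follows from the maximum principle applied to $(q-q_n)/P_v(q)$. ∎

**Lemma C.3.** *Let $\Sigma$ be a union of horizontal segments of length $2h$, such that every point of the imaginary axis is within $b_0$ of the midpoint of one of them. Let $R\ge3$ and $\Omega=\{\zeta:\operatorname{dist}(\zeta,2\pi\mathrm iR\mathbb Z)>2\}$. If $\omega:\Omega\to[0,1]$ is continuous, subharmonic, and zero on $\Sigma\cap\Omega$, then*

$$\omega(\zeta)\le C/R\qquad\text{for }|\zeta|=R,$$

*where $C$ depends only on $h$ and $b_0$.*

*Proof.* Put $b_1=2(b_0+h+3)$. If $|\operatorname{Re}\zeta|\le3$, the closed disc of radius $b_1/2$ about $\zeta$ contains a segment of $\Sigma$. In the disc of radius $b_1$, the harmonic measure of this segment at $\zeta$ is at least some $\theta\in(0,1)$ depending only on $h$ and $b_0$. Choose $b\ge1$ with $(1-\theta)e^{b_1/b}<1$, and define

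$$W(x+\mathrm iy)=\sum_{n\in\mathbb Z}\frac{b+|x|}{(b+|x|)^2+(y-2\pi Rn)^2}.$$

This periodized Poisson kernel is harmonic for $x\ne0$. For fixed $R$ it is bounded above and away from zero. The logarithm of each summand is $(1/b)$-Lipschitz, and hence so is $\log W$.

Let $S$ be the supremum of $\omega/W$ over $\Omega\cap\{|\operatorname{Re}\zeta|\le3\}$, which is finite. The maximum principle for bounded subharmonic functions on the two remaining half-planes gives $\omega\le SW$ throughout $\Omega$.

Take $\zeta\in\Omega$ with $|\operatorname{Re}\zeta|\le3$. If $\zeta$ is within $b_1+2$ of $2\pi\mathrm iR\mathbb Z$, then $W(\zeta)\ge c$, so $\omega(\zeta)/W(\zeta)\le1/c$. Otherwise the closed disc of radius $b_1$ about $\zeta$ lies in $\Omega$, and the two-constants theorem gives

$$\omega(\zeta)\le(1-\theta)\max_{|\zeta'-\zeta|\le b_1}\omega(\zeta')\le(1-\theta)e^{b_1/b}S\,W(\zeta).$$

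Therefore $S\le\max\{1/c,(1-\theta)e^{b_1/b}S\}$, which forces $S\le1/c$. On $|\zeta|=R$, the term $n=0$ of $W$ is at most $1/R$, and the other terms sum to at most $C(b+R)/R^2$. ∎

### C.3 Proof of Theorem 2(b)

Let $\delta=\|\tilde\alpha-\alpha\|_\infty\le e^{-C_*M}$, where $C_*\ge1$ is chosen at the end. No other constant depends on $C_*$. Put $\tilde P_v(q)=\sum_lv_le^{-(\tilde\alpha_l-\alpha_1)q}$.

It suffices to show that the convex hulls of $\{\log P_v:v\in Q\}$ and $\{\log\tilde P_v:v\in Q\}$ are at distance less than $e^{-L}$ in $C[-1,1]$. Indeed, after subtracting $\alpha_1q$, their elements are functions $F_{\alpha,G}$ and $F_{\tilde\alpha,\tilde G}$, with finitely supported laws of $V=(\log v_l)_l$.

Suppose that the distance is at least $e^{-L}$. By the Hahn–Banach theorem, there is a real signed measure $\mu$ on $[-1,1]$ of total variation one such that

$$\Psi(v)=\int\log P_v\,d\mu,\qquad\tilde\Psi(v)=\int\log\tilde P_v\,d\mu$$

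satisfy $\min_Q\tilde\Psi\ge\max_Q\Psi+e^{-L}$. Put

$$\eta=\max_Q\Psi-\min_Q\Psi+e^{-L}.$$

At a minimizer $v^*$ of $\Psi$ on $Q$,

$$\tilde\Psi(v^*)-\Psi(v^*)\ge\eta\ge e^{-L}. \tag{9}$$

We will show that the left side is at most $\delta e^{CM}\eta$.

*Step 1: Derivatives of $\Psi$.* The function $\Psi$ is analytic and bounded on a fixed complex neighborhood of $Q$ on which all $\operatorname{Re}v_l\ge\kappa/4$. Also $|\Psi-\Psi(v^\circ)|\le\eta$ on $Q$.

Apply the two-constants theorem in one coordinate, on a fixed ellipse whose foci are the endpoints of the corresponding side of $Q$. The Joukowski map shows that the harmonic measure of that side is at least $1-C\sqrt x$ at points within distance $x$ of it. Since $\eta\ge e^{-L}$, moving a distance $2L^{-2}$ from the side costs only a constant factor. Treating the $K$ coordinates in turn gives $|\Psi-\Psi(v^\circ)|\le C\eta$ within distance $2L^{-2}$ of $Q$, in the maximum norm of $\mathbb C^K$.

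Let $Q_L\subset\mathbb C^K$ be the convex set of points within distance $L^{-2}$ of $Q$. For $|m|=D$,

$$\partial^m\Psi(v)=(-1)^{D-1}(D-1)!\int e^{-(m\cdot d)q}P_v(q)^{-D}d\mu(q).$$

Cauchy's estimate gives $|\partial^m\Psi|\le C\eta D!L^{2D}$ on $Q_L$. By (8), the last integral has modulus at most $e^{CM}\eta$ there.

For complex numbers $X$ and $Y$ with positive real parts,

$$\frac1{X^{D-1}Y}=(D-1)\int_0^1\frac{(1-t)^{D-2}}{((1-t)X+tY)^D}\,dt.$$

Take $X=P_{v^\circ}(q)$ and $Y=P_v(q)$. The convexity of $Q_L$ and Lemma C.1 yield

$$\Big|\int\frac{e^{-(\gamma_0+i/R)q}}{P_{v^\circ}(q)^{D-1}P_v(q)}\,d\mu(q)\Big|\le e^{CM}\eta\qquad(v\in Q_L,\ i=0,\dots,E_K). \tag{10}$$

*Step 2: A Cauchy transform is small near the zeros.* Define

$$\tau(q)=e^{-q/R},\qquad f(q)=\frac{e^{-\gamma_0q}}{P_{v^\circ}(q)^{D-1}},\qquad\Phi(\zeta)=\int\frac{f(q)}{\tau(q)-\tau(\zeta)}\,d\mu(q).$$

The function $\Phi$ is analytic off $[-1,1]+2\pi\mathrm iR\mathbb Z$. For $v\in Q_L$, the function $P_v=\sum_lv_l\tau^{E_l}$ has period $2\pi\mathrm iR$ and has no zero in that set.

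Let $\zeta$ be a zero of $P_v$, where $v\in Q_L$ and $|\operatorname{Re}\zeta|\le1/a+1$. Then

$$\frac{P_v(q)}{\tau(q)-\tau(\zeta)}=\sum_lv_l\sum_{i=0}^{E_l-1}\tau(\zeta)^{E_l-1-i}\,\tau(q)^i.$$

This is a polynomial in $\tau(q)$ of degree less than $E_K=aR$. Its coefficients are bounded by a constant, since each power of $\tau(\zeta)$ that appears has modulus at most $e^{a|\operatorname{Re}\zeta|}$. Multiply by $f/P_v$ and integrate. By (10), $|\Phi(\zeta)|\le e^{CM}\eta$.

Replacing each $v_l$ by $v_le^{d_ls}$ translates the zeros of $P_v$ by $s$. Starting from $v^\circ$, the new vector lies in $Q$ for real $|s|\le h$, where $h\in(0,1]$ is a small constant. Starting from $v^*$, it lies in $Q_L$ for complex $|s|\le c_1L^{-2}$, where $c_1$ is a small constant. With Lemma C.2, we conclude that

$$|\Phi|\le e^{CM}\eta\quad\text{on }\ \Sigma:=Z_{v^\circ}+[-h,h]\ \text{ and on }\ \{\zeta:\operatorname{dist}(\zeta,Z_{v^*})\le c_1L^{-2}\}. \tag{11}$$

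*Step 3: The transform is small on a large circle.* For $\zeta$ in the set $\Omega$ of Lemma C.3 and $q\in[-1,1]$, we have $|\tau(q)-\tau(\zeta)|\ge c/R$ and $|f(q)|\le e^{\gamma_0}$. Hence $|\Phi|\le e^{CM}$ on $\Omega$. Let $C_1$ exceed this constant and the constant in (11), and put

$$\omega=\frac1L\max\Big\{0,\ \log\frac{|\Phi|}{e^{C_1M}\eta}\Big\}.$$

This function is continuous and subharmonic on $\Omega$, and it vanishes on $\Sigma\cap\Omega$. It is at most one because $\eta\ge e^{-L}$. By Lemma C.2, the set $\Sigma$ satisfies the hypothesis of Lemma C.3 with constants independent of $L$. That lemma and (8) give

$$|\Phi(\zeta)|\le e^{C_1M+CL/R}\eta\le e^{CM}\eta\qquad\text{for }|\zeta|=R. \tag{12}$$

*Step 4: The contradiction.* Let

$$U=\{\zeta:|\zeta|<R,\ \operatorname{dist}(\zeta,Z_{v^*})>c_1L^{-2}\}.$$

By Lemma C.2, $U$ contains $[-1,1]$, and its boundary consists of circular arcs of total length at most $CR$. On $\overline U$ we have $|\tilde P_{v^*}-P_{v^*}|\le C\delta R\Lambda$ and $|P_{v^*}|\ge cL^{-2}\Lambda$. For large $L$, the principal logarithm $\ell=\log(\tilde P_{v^*}/P_{v^*})$ is therefore analytic near $\overline U$, with $|\ell|\le C\delta RL^2$.

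The function $1/f$ is entire, and $|1/f|\le e^{CDR}\le e^{CM}$ on $\overline U$. The map $\tau$ is injective on $|\zeta|<\pi R$. For $q\in[-1,1]$, the residue theorem thus gives

$$\frac{\ell(q)}{f(q)}=\frac1{2\pi\mathrm i}\oint_{\partial U}\frac{\ell(\zeta)}{f(\zeta)}\,\frac{\tau'(\zeta)}{\tau(\zeta)-\tau(q)}\,d\zeta.$$

Multiplying by $f(q)$ and integrating against $\mu$, we obtain

$$\tilde\Psi(v^*)-\Psi(v^*)=-\frac1{2\pi\mathrm i}\oint_{\partial U}\frac{\ell(\zeta)}{f(\zeta)}\,\tau'(\zeta)\,\Phi(\zeta)\,d\zeta.$$

Every point of $\partial U$ is covered by (11) or (12). Hence the right side has modulus at most $\delta e^{C_2M}\eta$ for some constant $C_2>0$. Taking $C_*=C_2+1$ contradicts (9). ∎

## D Statistical properties

### D.1 The pooled regression

**Lemma D.1.** *Under the conditions of Theorem 3, there is a probability measure $G_0$ on $[-7B^2,7B^2]^K$ such that*

$$\mathbb P\big(\|F_{\hat\alpha,\hat G}-F_{\alpha,G_0}\|_{[0,1]}>n^{-1/12}\big)\le Cn^{-1/4}.$$

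*Proof.* Let $S$ be the set of shared alternatives, so that $|S|\ge J-B\ge J/2$. We have $|\delta_{kjt}|\le4B^2$. Hence

$$w_{kt}:=\log\pi_{kt}-\log\Big(\frac1J\sum_{i\in J_k}e^{\delta_{kit}}\Big)$$

satisfies $|w_{kt}|\le5B^2$. For $j\in S$, equation (1) reads

$$y_{jt}:=\log(Js_{jt})=\xi_{jt}+\log\sum_ke^{w_{kt}+u_{kj}-\alpha_k\nu_{jt}-\alpha_kz_{jt}}.$$

Let $G_0$ be the law of $(w_{kt}+u_{kj}-\alpha_k\nu_{jt})_{k\in[K]}$ when $j$ is drawn uniformly from $S$, independently of the market. It has the required support. Write $F_0=F_{\alpha,G_0}$ and

$$Y(x)=\frac1{JT}\sum_{j,t}\big(\hat y_{jt}-F_0(z_{jt})\big)\mathbb 1\{z_{jt}\le x\}.$$

We first show that

$$\sup_{x\in[0,1]}\mathbb E|Y(x)|\le Cn^{-1/2}. \tag{13}$$

Every alternative has $Js_{jt}\le2e^{8B^2}$, so $\mathbb E|\hat y_{jt}|\le C$. The alternatives outside $S$ therefore contribute $O(1/J)$. For $j\in S$ we also have $Js_{jt}\ge e^{-8B^2}$, so

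$$\mathbb E|\hat y_{jt}-y_{jt}|\le CJ\,\mathbb E|\hat s_{jt}-s_{jt}|\le C\sqrt{J/N}.$$

After restricting the sum to $S$ and replacing $\hat y$ by $y$, $Y(x)$ is an average of $T$ bounded i.i.d. variables. It remains to show that their mean is $O(J^{-1/2})$.

The terms in $\xi_{jt}$ have mean zero. For a deterministic $w\in[-5B^2,5B^2]^K$, put

$$g_j(w,z)=\mathbb 1\{z\le x\}\log\sum_ke^{w_k+u_{kj}-\alpha_k\nu_{jt}-\alpha_kz},\qquad X(w)=\frac1J\sum_{j\in S}\Big(g_j(w,z_{jt})-\int g_j(w,z)\,dP(z)\Big),$$

where $P$ is the law of $z_{jt}$. By the definition of $G_0$, the mean in question equals $\mathbb EX(w_t)$.

For $I\subseteq[K]$, let $\partial_I$ differentiate once in each coordinate of $w$ that belongs to $I$. Conditional on $\nu_t$, the summands of $\partial_IX(w)$ are independent, centered and bounded. Thus $\mathbb E|\partial_IX(w)|\le CJ^{-1/2}$. The fundamental theorem of calculus, applied in each coordinate, gives

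$$\sup_w|X(w)|\le C\sum_{I\subseteq[K]}\int_{[-5B^2,5B^2]^K}|\partial_IX(w)|\,dw.$$

So $|\mathbb EX(w_t)|\le CJ^{-1/2}$, whatever the dependence between $w_t$ and $z_t$. This proves (13).

Now let $g=F_{\hat\alpha,\hat G}-F_0$. On $[0,1]$ it is bounded by $C$, and $|g'|\le2B$. The least squares property and the identity $g(z)=g(1)-\int_0^1g'(x)\mathbb 1\{z\le x\}dx$ give

$$\frac1{JT}\sum_{j,t}g(z_{jt})^2\le\frac2{JT}\sum_{j,t}\big(\hat y_{jt}-F_0(z_{jt})\big)g(z_{jt})\le C|Y(1)|+C\int_0^1|Y(x)|\,dx.$$

Apply the same identity to $g^2$. The left side then differs from $\int g^2dP$ by at most a constant times the $L^1$ distance between the empirical and true distribution functions of the $z_{jt}$. That distance has mean at most $(JT)^{-1/2}$.

Since $P$ has density at least $1/B$, we obtain $\mathbb E\int_0^1g^2\le Cn^{-1/2}$. The bounds on $g$ and $g'$ imply $\|g\|_{[0,1]}^3\le C\int_0^1g^2$. Markov's inequality completes the proof. ∎

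### D.2 Proofs of Theorems 3 and 4 and Corollary 4.1

*Proof of Theorem 3.* Outside the event in Lemma D.1, apply Theorem 2(a) with $L=(\log n)/12$. On that event the error is at most $2B$. Since $\rho\le1$, its contribution $Cn^{-1/4}$ is absorbed in the stated bound. ∎

*Proof of Theorem 4.* Let $L=\max\{L_1,\log(2T)\}$, where $L_1\ge L_0$ is a constant. Take $\alpha$ from Theorem 2(b), and obtain $\tilde\alpha$ by adding $e^{-CL^\rho}$ to coordinate $k$. For $L_1$ large, both vectors lie in $\mathcal N$ and within distance one of $\alpha^\circ$, and their gaps are at least half the smallest gap of $\alpha^\circ$. Apply Lemma A.1 with $\varepsilon=e^{-L}\le1/(2T)$. By (4), the expected error is at least $e^{-CL^\rho}/4$ in one of the two designs. Enlarging $C$ gives the stated bound for all $T\ge2$. ∎

*Proof of Corollary 4.1.* The growth conditions give $\log n\asymp\log T$. For extreme types, combine Theorem 3 with Theorem 4 at $\alpha^\circ=(1,\dots,K)$. For interior types, use Theorem 1 and (4) with $\varepsilon=0$. Interior types exist exactly when $K\ge5$. ∎

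### D.3 Nonresonant coefficients: Proof of Theorem 5

We first show that $F_{\alpha,G}=F_{\tilde\alpha,\tilde G}$ on $[0,1]$, with $\tilde\alpha\in\mathcal A$, implies $\tilde\alpha=\alpha$. By analyticity the equality holds on the real line. Letting $q\to\infty$ in (6) shows that $\alpha_1=\tilde\alpha_1$. It also shows, one exponent at a time, that the two series agree once equal exponents are collected.

Let $\mathcal S$ be the set of nonempty sums of $d_2,\dots,d_K$, with repetitions allowed, and define $\tilde{\mathcal S}$ likewise. Call an element of $\mathcal S$ irreducible if it is not a sum of two elements of $\mathcal S$. The irreducible elements generate $\mathcal S$. Each of them is some $d_l$ and arises in (6) from a single multi-index, whose coefficient is positive. It therefore belongs to $\tilde{\mathcal S}$. Hence $\mathcal S\subseteq\tilde{\mathcal S}$, and by symmetry the two sets are equal.

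By nonresonance, all $K-1$ numbers $d_l$ are irreducible. They must therefore all appear among the $K-1$ numbers $\tilde d_l$, and so $\tilde\alpha=\alpha$.

Now fix $\varepsilon>0$. By compactness, $\|F_{\alpha,G}-F_{\tilde\alpha,\tilde G}\|_{[0,1]}$ is bounded away from zero over all $G,\tilde G$ on $[-7B^2,7B^2]^K$ and all $\tilde\alpha\in\mathcal A$ with $\|\tilde\alpha-\alpha\|_\infty\ge\varepsilon$. Lemma D.1 then gives $\mathbb P(\|\hat\alpha-\alpha\|_\infty\ge\varepsilon)\to0$. ∎
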